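# Relaxed factored multi-marginal optimal transport is either additive or uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) problems usually tensorize: for product marginals and a cost that adds over $n$ coordinates, the optimal value is $n$ times the value for one coordinate. This holds for multi-marginal OT (MMOT), for its entropic regularization and for factored MMOT. We ask whether it holds for MMOT-DC, the relaxation by which Tran, Janati, Redko, Flamary and Courty interpolate between MMOT and factored MMOT. The answer is a dichotomy. If at most one group of marginals has more than one element, MMOT-DC tensorizes. For every other grouping, including that of CO-Optimal transport, it fails to tensorize already on uniform bits, and no algorithm can approximate its limiting value per coordinate. The main step is a dimension-free rigidity theorem, in which a mutual information penalty forces arbitrary couplings of Gaussian vectors to be close to mixtures of orthogonal maps.

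## 1 Introduction

Much of the usefulness of OT in high dimension comes from tensorization. Between product measures, and for an additive cost, it is optimal to couple each coordinate separately. This principle underlies Talagrand's transport inequality [Tal96] and the geometric applications of information-constrained OT [BWO20, Liu23]. It survives both entropic regularization [Cut13] and the passage to several marginals.

Tran et al. [TJR+21] split the marginals of an MMOT problem into groups. Requiring the groups to be independent gives factored MMOT (F-MMOT), which contains CO-Optimal transport (COOT) [RVFC20]. Penalizing their dependence by a Kullback-Leibler term of weight $\varepsilon$ gives MMOT-DC. They prove that MMOT-DC tends to MMOT as $\varepsilon\to0$ and to F-MMOT as $\varepsilon\to\infty$, and observe that it is entropic MMOT when all groups are singletons. All three of these problems tensorize. To our knowledge, it has not been asked whether MMOT-DC does.

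The limiting value per coordinate is a multi-letter expression in the sense of information theory. Algorithmic impossibility results are known in that field for channels with memory [EP18], for network coding [Li23] and, recently, for the capacity of memoryless networks [Net27]. They concern the design of codes, whereas our problem has only a linear cost, four marginal constraints and one mutual information. Our source of hardness is the theorem MIP\*=RE [JNV+20], which implies that trace polynomials cannot be algorithmically optimized over matrices of all sizes [GH20]. The difficulty is to make a classical transport problem optimize over matrices.

**Contributions.** We determine the groupings for which MMOT-DC always tensorizes, and give an explicit $2\times2\times2\times2$ counterexample valid for every $\varepsilon>0$. For each of the remaining groupings, we then prove that the value per coordinate is uncomputable, even approximately, with uniform marginals on finite sets. The proof rests on two results of separate interest. One is a rigidity theorem for Gaussian couplings which tolerates a deficit proportional to the dimension. The other is the uncomputability of an optimization problem in just two orthogonal matrices.

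## 2 Preliminary knowledge

**Notations.** Logarithms are natural. We write $\mathsf H$ for Shannon entropy, $I$ for mutual information and $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$. Matrices are real, and $\mathbb O(d)$ is the orthogonal group. For a $d\times d$ matrix $A$, we set
$$\tau(A)=\tfrac1d\operatorname{tr}A,\qquad \|A\|^2=\tau(A^\top A),\qquad \operatorname{sym}A=\tfrac12(A+A^\top).$$
A contraction is a matrix with operator norm $\|A\|_{\rm op}\le1$. A $k\times k$ matrix $B$ acts on $\mathbb R^{kn}$ as $B\otimes\mathrm{Id}_n$, which we still denote by $B$.

**Factored MMOT and its relaxation.** Let $\mu=(\mu_1,\dots,\mu_N)$ be probability vectors, $\Pi(\mu)$ the set of their couplings and $C$ a cost tensor. A tuple partition $\mathcal T=(\mathcal T_1,\dots,\mathcal T_M)$ splits $(1,\dots,N)$ into $M\ge2$ nonempty consecutive tuples. For $P\in\Pi(\mu)$, let $P_{\#\mathcal T}$ be the product of the marginals of $P$ on these tuples. MMOT minimizes $\langle C,P\rangle$ over $\Pi(\mu)$, and F-MMOT adds the constraint $P=P_{\#\mathcal T}$. MMOT-DC is
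$$\min_{P\in\Pi(\mu)}\ \langle C,P\rangle+\varepsilon\,\mathrm{KL}(P\,|\,P_{\#\mathcal T}).\tag{1}$$
For $M=2$, the divergence is the mutual information between the two groups. We call $\mathcal T=((1,2),(3,4))$ the *COOT partition*.

**Gaussian facts.** We use four known results. In the first two, $G\sim\gamma_d$.

- **(G1)** *Rate-distortion bound* [CT06]. For any random variable $T$ and function $\phi$, we have $\mathbb E|G-\phi(T)|^2\ge d\,e^{-2I(G;T)/d}$.
- **(G2)** *Capacity bound* [CT06]. If $Z$ is independent of $G$, then $I(Z;Z+\sigma G)\le\mathbb E|Z|^2/(2\sigma^2)$.
- **(G3)** *Talagrand's inequality* [Tal96], applied conditionally. Let $\nu_T$ be a Gaussian law depending measurably on $T$, with covariance at most $\lambda\,\mathrm{Id}$. For any random vector $Z$, an extension of the probability space carries a vector $\tilde Z$ with conditional law $\nu_T$ given $T$ such that
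$$\mathbb E|Z-\tilde Z|^2\le2\lambda\,\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid T)\,|\,\nu_T).$$
- **(G4)** *Derivatives of mutual information* [GSV05, PP09]. Let $X_1,X_2\in\mathbb R^d$ have finite moments, and let $(G_1,G_2)\sim\gamma_{2d}$ be independent of them. For $t=(t_1,t_2)$, put
$$W_t=(\sqrt{t_1}X_1+G_1,\sqrt{t_2}X_2+G_2),\qquad J(t)=\tfrac2dI(X_1,X_2;W_t).$$
Then $J$ is continuous on $[0,\infty)^2$ and $C^2$ in the interior. With $\Sigma_{ij}=\mathrm{Cov}(X_i,X_j\mid W_t)$,
$$\partial_iJ=\mathbb E\,\tau(\Sigma_{ii}),\qquad\partial_i\partial_jJ=-\mathbb E\|\Sigma_{ij}\|^2.$$

**Nonlocal games.** A game is a finite array of weights $w(x,y,a,b)\ge0$. Each weight is the probability of the questions $(x,y)$ times the indicator that the answers $(a,b)$ win. A *measurement family* consists of positive semidefinite matrices $A_{xa}$ with $\sum_aA_{xa}=\mathrm{Id}$ for every $x$. It is *projective* if they are projections. For two families of the same dimension, set
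$$\mathrm{win}(A,A')=\sum_{x,y,a,b}w(x,y,a,b)\,\tau(A_{xa}A'_{yb}).$$

**Theorem 2.1** ([JNV+20]; see [GH20, Theorems 3.4 and 3.7]). *From a Turing machine one can compute a game with the following properties. If the machine halts, the supremum of $\mathrm{win}$ over projective families of all dimensions is $1$. Otherwise, $\mathrm{win}\le1/2$ for all measurement families.*

The references use complex projections, which become real on doubling the dimension. Their bound $1/2$ holds for all finite-dimensional entangled strategies. It covers our families because $\tau(A_{xa}A'_{yb})$ is a correlation obtained by measuring a maximally entangled state.

## 3 Tensorization of relaxed factored MMOT

In this section, we define the value per coordinate and state the dichotomy. All proofs are in the Appendix.

### 3.1 Motivation

Take the COOT partition, with groups $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, and suppose that each of the four variables has $n$ independent coordinates. The pair $X$ need not have independent coordinates, since $X_2$ may be a rearrangement of $X_1$. Such a rearrangement is useless if dependence between $X$ and $Y$ is free, and also if it is forbidden. When dependence has a price, it allows the same information to lower the cost in several coordinates at once.

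### 3.2 The value per coordinate

**Definition 3.1.** Let $\mathrm{DC}_n$ be the value of (1) for the marginals $\mu_1^{\otimes n},\dots,\mu_N^{\otimes n}$ and the cost
$$C^{\oplus n}(z_1,\dots,z_N)=\sum_{t=1}^nC(z_{1,t},\dots,z_{N,t}),$$
with the same $\mathcal T$ and $\varepsilon$. The problem *tensorizes* if $\mathrm{DC}_n=n\,\mathrm{DC}_1$ for all $n$.

Product couplings show that $\mathrm{DC}_n$ is subadditive. Hence the *value per coordinate*
$$\mathrm{DC}_\infty:=\lim_n\mathrm{DC}_n/n=\inf_n\mathrm{DC}_n/n$$
exists.

### 3.3 Theoretical properties

We start with the positive cases.

**Proposition 3.1 (Additivity).** *MMOT and F-MMOT tensorize. If at most one tuple of $\mathcal T$ has more than one element, MMOT-DC tensorizes for all $C$, $\mu$ and $\varepsilon$.*

The smallest remaining case already fails. The cost below is the Clauser-Horne-Shimony-Holt expression [CHSH69].

**Proposition 3.2 (Four bits).** *Take the COOT partition, uniform marginals on $\{-1,1\}$, and*
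$$C(x_1,x_2,y_1,y_2)=-\tfrac12(x_1y_1+x_2y_2+x_1y_2-x_2y_1).$$
*For every $\varepsilon>0$,*
$$\mathrm{DC}_1=-\varepsilon\log\cosh(1/\varepsilon),\qquad \mathrm{DC}_2\le-\varepsilon\log\cosh(2/\varepsilon)<2\,\mathrm{DC}_1.$$

One might hope to repair this by using a bounded number of coordinates or auxiliary variables. Our main result rules this out.

**Theorem 3.3 (Uncomputability).** *Fix a rational $\varepsilon>0$ and a tuple partition in which at least two tuples have more than one element. From a Turing machine one can compute uniform marginals on finite sets, a nonnegative rational cost tensor and a rational number $r$ such that*
$$\mathrm{DC}_\infty\le r\ \text{ if the machine halts},\qquad\mathrm{DC}_\infty\ge r+1\ \text{ otherwise}.$$

**Corollary 3.4.** *For such $\varepsilon$ and $\mathcal T$, no algorithm approximates $\mathrm{DC}_\infty$ within $1/3$ on all rational instances. The least $n$ with $\mathrm{DC}_n/n\le\mathrm{DC}_\infty+1/4$ is not bounded by any computable function of the instance.*

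In particular, $\mathrm{DC}_\infty$ is not a minimum of a computable combination of expectations and entropies over auxiliary variables on alphabets of computable size.

## 4 From couplings to orthogonal matrices

We now describe the reduction. We first work with Gaussian marginals, and give each group a third, unconstrained variable.

Let $\rho=1/\sqrt2$ and $v_0=\frac12(1+\log2)$. Let $Q_d$ be the Gaussian law of a pair $(\xi,\zeta)$ with $\xi,\zeta\sim\gamma_d$ and $\mathbb E\,\xi\zeta^\top=\rho\,\mathrm{Id}$. Two triples $X=(X_1,X_2,X_3)$ and $Y=(Y_1,Y_2,Y_3)$ of square-integrable vectors in $\mathbb R^d$ are *admissible* if each of $X_1,X_2,Y_1,Y_2$ has law $\gamma_d$. Their joint law is otherwise arbitrary. Define
$$f(x,y)=\tfrac13\big(|x_1-\rho y_1|^2+|x_2-\rho y_3|^2+|y_2-\rho x_3|^2\big),$$
$$\mathrm{def}(X,Y)=\tfrac1d\big(\mathbb Ef(X,Y)+I(X;Y)\big)-v_0.$$

**Theorem 4.1 (Rigidity).**

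1. *The deficit of an admissible pair is nonnegative. It vanishes for*
$$X=(\xi,U\xi,V\xi),\qquad Y=(\zeta,V\zeta,U\zeta),\tag{2}$$
*whenever $U,V\in\mathbb O(d)$ and $(\xi,\zeta)\sim Q_d$.*
2. *Suppose that $\mathrm{def}(X,Y)\le\delta$, with $0<\delta\le1$. On an extension of the probability space, there are random $U,V\in\mathbb O(d)$ and a pair $(\xi,\zeta)\sim Q_d$ independent of $(U,V)$ such that*
$$\mathbb E\big[|X_1-\xi|^2+|X_2-U\xi|^2+|Y_1-\zeta|^2+|Y_2-V\zeta|^2\big]\le c\,\delta^{1/12}d,$$
*where $c$ is an absolute constant.*

The hypothesis allows an excess of $\delta d$ in the mutual information. The theorem therefore applies to couplings built from exponentially large codebooks, which is necessary to control $\mathrm{DC}_\infty$.

The proof shows that noisy observations of $X_1$ and $X_2$ are almost as redundant as two observations of one vector. It then reads $U$ from their posterior cross-covariance. Comparing informations through Talagrand's inequality follows Polyanskiy and Wu [PW16]. Decomposing a law by a weak Gaussian observation is the idea of stochastic localization [Eld20, EM22].

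Since all pairs $(U,V)$ are tied, a small perturbation of the cost makes the transport problem optimize over them. For a triple $B=(B_1,B_2,B_3)$ of $k\times k$ matrices, put
$$\Omega_n(B)=\max_{U,V\in\mathbb O(kn)}\tau(B_1U)+\tau(B_2V)+\tau(B_3UV^\top),\qquad\Omega(B)=\sup_n\Omega_n(B).$$

**Proposition 4.2.** *From rational $B$ and rational $\theta\in(0,1]$, one can compute a rational $4$-D cost tensor such that, for the COOT partition, uniform marginals and $\varepsilon=1$,*
$$\big|\mathrm{DC}_\infty/k-v_0+\theta\,\Omega(B)\big|\le c_B\,\theta^{24/23}.$$
*The constant $c_B$ is computable from $B$.*

Four marginals suffice because an unconstrained discrete variable can be stored as the difference of two uniform ones.

It remains to show that $\Omega$ is hard. Second moments of arbitrarily many unitaries are known to capture the Connes embedding problem [DJ11]. Here only two matrices are available, and we encode many variables in a second-order perturbation.

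**Proposition 4.3.** *From a Turing machine one can compute a rational triple $B$ and a rational $\beta$ such that $\Omega(B)\ge\beta+1$ if the machine halts, and $\Omega(B)\le\beta$ otherwise.*

## 5 Discussion and conclusion

MMOT-DC interpolates between two problems that tensorize. As soon as two groups have an internal coupling to choose, however, its value per coordinate is uncomputable. Finite alphabets are not essential to this. All six vectors in (2) are standard Gaussian, so estimate (8) below gives the same conclusion for two triples of standard Gaussian marginals and a quadratic cost.

Our alphabets grow with the Turing machine, and we do not exhibit a single instance whose value is a noncomputable real number. Our cost tensors are also general, and need not have the form $|X_{ik}-Y_{jl}|^2$ most used in COOT. The value per coordinate for such costs, and for the example of Proposition 3.2, remains to be determined.

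## A Appendix

Notation introduced inside a proof is local to that proof.

### Proof of Proposition 3.1

Product couplings give the upper bounds. Conversely, let $P$ couple the product marginals, and let $P^t\in\Pi(\mu)$ be the law of the $t$-th coordinates. Then $\langle C^{\oplus n},P\rangle=\sum_t\langle C,P^t\rangle$, and $P^t$ is factored if $P$ is. This settles MMOT and F-MMOT.

Let $Z_1,\dots,Z_M$ be the groups, numbered so that $Z_2,\dots,Z_M$ are singletons. Then
$$\mathrm{KL}(P|P_{\#\mathcal T})=\sum_{m\ge2}\mathsf H(Z_m)-\mathsf H(Z_2,\dots,Z_M\mid Z_1).$$
For $m\ge2$, the coordinates of $Z_m$ are independent, so $\mathsf H(Z_m)=\sum_t\mathsf H(Z_{m,t})$. The conditional entropy is at most $\sum_t\mathsf H(Z_{2,t},\dots,Z_{M,t}\mid Z_{1,t})$. Thus $\mathrm{KL}(P|P_{\#\mathcal T})\ge\sum_t\mathrm{KL}(P^t|P^t_{\#\mathcal T})$, and $\mathrm{DC}_n\ge n\,\mathrm{DC}_1$. $\square$

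### Proof of Proposition 3.2

The cost takes the values $\pm1$, and has mean zero under $P_{\#\mathcal T}$ for every $P\in\Pi(\mu)$. The Gibbs variational inequality gives
$$\langle C,P\rangle+\varepsilon\,\mathrm{KL}(P|P_{\#\mathcal T})\ge-\varepsilon\log\langle e^{-C/\varepsilon},P_{\#\mathcal T}\rangle=-\varepsilon\log\cosh(1/\varepsilon).$$
Equality holds when $X_2=X_1$, $Y_2=Y_1$, and $(X_1,Y_1)$ has law proportional to $e^{x_1y_1/\varepsilon}$.

For $n=2$, let $R(a,b)=(-b,a)$, and take $X_2=RX_1$ and $Y_2=RY_1$. The cost becomes $-s(X_1,Y_1)$, where $s(x,y)=\langle x,y+Ry\rangle$. On $\{-1,1\}^2\times\{-1,1\}^2$, the function $s$ takes the values $\pm2$ and is odd in each argument. Give $(X_1,Y_1)$ the law $e^{s/\varepsilon}/(16\cosh(2/\varepsilon))$. All four marginals are then uniform, and the objective equals $-\varepsilon\log\cosh(2/\varepsilon)$. Finally, $\cosh 2u>\cosh^2u$ for $u>0$. $\square$

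### Proof of Theorem 4.1

All implied constants are absolute.

*Step 1: consequences of a small deficit.* Let $\iota=I(X;Y)/d$, and let $\sigma_1,\sigma_2,\sigma_3$ be the expectations of the three squares in $f$, divided by $d$. By (G1) and data processing,
$$\sigma_j+\iota\ge e^{-2\iota}+\iota\ge v_0.$$
The last inequality is an equality only at $\iota=\frac12\log2$. For (2), we have $\sigma_j=\frac12$ and $\iota=\frac12\log2$. This proves the first claim.

Now assume that $\mathrm{def}(X,Y)\le\delta$. Then $\sigma_j+\iota\le v_0+3\delta$ for each $j$. Since $e^{-2\iota}+\iota$ is strongly convex on $[0,v_0+3]$,
$$\iota=\tfrac12\log2+O(\sqrt\delta),\qquad\sigma_j=\tfrac12+O(\sqrt\delta).\tag{3}$$
We have $\mathbb E|Y_1-\rho X_1|^2=\mathbb E|X_1-\rho Y_1|^2$, so the hypothesis is symmetric in $X$ and $Y$. Expanding the Gaussian density gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_1\mid X)\,\big|\,\mathcal N(\rho X_1,\tfrac12\mathrm{Id})\big)=d\sigma_1+I(X;Y_1)-dv_0\le3\delta d.\tag{4}$$
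Conditioning only on $X_1$, the same computation gives
$$\mathrm{KL}(\mathrm{Law}(X_1,Y_1)\,|\,Q_d)\le3\delta d.\tag{5}$$

*Step 2: observations of $X_1$ and $X_2$ are redundant.* By (4) and (G3), there is $G_1\sim\gamma_d$, independent of $X$, such that $\tilde Y=\rho(X_1+G_1)$ satisfies $\mathbb E|Y_1-\tilde Y|^2\le3\delta d$. Take $(G_2,G_3)\sim\gamma_{2d}$ independent of $(X,Y,G_1)$, and set
$$S=X_2+G_2,\qquad T=Y_1+\delta^{1/4}G_3.$$
Apply (G1) to $S/\sqrt2$, estimated by $\rho Y_3/\sqrt2$. With (3), this yields
$$I(S;Y)\ge\tfrac d2\log\frac2{1+\sigma_2}\ge\tfrac d2\log\tfrac43-O(\sqrt\delta)\,d.$$
We replace $Y$ first by $T$ and then by $\tilde Y$. The sequence $S,X,Y,T$ is a Markov chain, so
$$I(S;Y)-I(S;T)=I(S;Y\mid T)\le I(X;Y\mid T)=I(X;Y)-I(X;T).$$
Estimating $X_1$ by $\rho T$ in (G1) gives $I(X;T)\ge-\frac d2\log(\sigma_1+\sqrt\delta/2)$. By (3), the last difference is therefore $O(\sqrt\delta)\,d$. Next, by data processing and (G2),
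$$I(S;T)-I(S;\tilde Y)\le I(S;T-\tilde Y\mid\tilde Y)\le I(Y_1-\tilde Y;T-\tilde Y)\le\tfrac32\sqrt\delta\,d.$$
Hence $I(S;\tilde Y)\ge\frac d2\log\frac43-O(\sqrt\delta)\,d$.

Let $J$ be the function in (G4). Since $(G_1,G_2)\sim\gamma_{2d}$ is independent of $X$,
$$J(1,1)=\tfrac2d\big[I(X_1;\tilde Y)+I(X_2;S)-I(S;\tilde Y)\big]\le\log3+O(\sqrt\delta).$$
By (G4) and (G1), $\partial_iJ\ge e^{-J}$. Thus $e^{J(t)}-1-t_1-t_2$ is nondecreasing in each variable. It is zero at the origin and $O(\sqrt\delta)$ at $(1,1)$. Consequently,
$$J(t)=\log(1+t_1+t_2)+O(\sqrt\delta)\quad\text{uniformly on }[0,1]^2.\tag{6}$$

*Step 3: extracting an orthogonal matrix.* Let $h=\delta^{1/6}$, and fix a smooth probability density $\chi$ with compact support in $(0,1)^2$. Draw $t$ with density $h^{-2}\chi(t/h)$. Set $W=(t,W_t)$, where $t$ and the noises in $W_t$ are drawn afresh, independently of $(X,Y)$. By (G2), $I(W;X,Y)\le hd$.

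Write $m_i=\mathbb E[X_i\mid W]$ and $\Sigma_{ij}=\mathrm{Cov}(X_i,X_j\mid W)$. Average the identities (G4) over $t$, and integrate by parts to move the derivatives of the error in (6) onto the density. That error contributes $O(\sqrt\delta/h^2)=O(h)$. Thus, for $i,j\in\{1,2\}$,
$$\mathbb E\,\tau(\Sigma_{ii})=1+O(h),\qquad\mathbb E\|\Sigma_{ij}\|^2=1+O(h).\tag{7}$$
In particular, $\mathbb E\|\Sigma_{ii}-\mathrm{Id}\|^2=O(h)$ and $\mathbb E|m_i|^2=O(h)\,d$.

Take a measurable singular value decomposition $\Sigma_{12}=\sum_{l=1}^d\lambda_lu_lw_l^\top$. Positivity of the joint conditional covariance gives
$$2\lambda_l\le u_l^\top\Sigma_{11}u_l+w_l^\top\Sigma_{22}w_l.$$
It follows that
$$\tfrac1d\sum_l(\lambda_l-1)_+^2\le\tfrac12\big(\|\Sigma_{11}-\mathrm{Id}\|^2+\|\Sigma_{22}-\mathrm{Id}\|^2\big).$$
Let $U=\sum_lw_lu_l^\top$, an orthogonal matrix determined by $W$. Using $\lambda\ge\lambda^2-\lambda(\lambda-1)_+$, then Cauchy-Schwarz and (7), we get
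$$\mathbb E\,\tau(U\Sigma_{12})=\mathbb E\,\tfrac1d\sum_l\lambda_l\ge1-O(\sqrt h).$$
Therefore
$$\mathbb E|X_2-UX_1|^2=\mathbb E|m_2-Um_1|^2+d\,\mathbb E\,\tau(\Sigma_{11}+\Sigma_{22}-2U\Sigma_{12})=O(\sqrt h)\,d.$$

*Step 4: independence.* By symmetry, there are an observation $W'$ of $Y$ and an orthogonal matrix $V=V(W')$ with $\mathbb E|Y_2-VY_1|^2=O(\sqrt h)\,d$. Generate $W$ and $W'$ independently given $(X,Y)$, so that $I(W,W';X,Y)\le2hd$. With (5),
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_1,Y_1\mid W,W')\,|\,Q_d)&=I(X_1,Y_1;W,W')+\mathrm{KL}(\mathrm{Law}(X_1,Y_1)\,|\,Q_d)\\&\le(2h+3\delta)\,d.\end{aligned}$$
By (G3), there is $(\xi,\zeta)\sim Q_d$, independent of $(W,W')$, with $\mathbb E|X_1-\xi|^2+\mathbb E|Y_1-\zeta|^2=O(h)\,d$. Since $\sqrt h=\delta^{1/12}$, the triangle inequality concludes the proof. $\square$

### Proof of Proposition 4.2

Let $d=kn$. Implied constants are computable from $B$, and do not depend on $n$ or $\theta$.

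*Step 1: the Gaussian problem.* Define
$$g(x,y)=\langle x_1,B_1x_2\rangle+\langle y_1,B_2y_2\rangle+\rho^{-1}\langle y_2,B_3x_2\rangle.$$
Let $\Gamma_n$ be the infimum of $\frac1d(\mathbb E[f-\theta g]+I(X;Y))$ over admissible pairs. For the pair (2),
$$\mathbb Eg/d=\tau(B_1U)+\tau(B_2V)+\tau(B_3UV^\top).$$
Hence the best such pair has value $v_0-\theta\,\Omega_n(B)$.

Conversely, an admissible pair with finite deficit $\delta$ satisfies
$$\mathbb Eg/d\le\Omega_n(B)+O(\delta^{1/24}).$$
For $\delta\le1$, this follows from Theorem 4.1 and Cauchy-Schwarz, because $(U,V)$ is independent of $(\xi,\zeta)$. For $\delta>1$, it holds because $\mathbb Eg/d$ and $\Omega_n(B)$ are $O(1)$. Since $\delta-a\delta^{1/24}\ge-a^{24/23}$ for all $a,\delta\ge0$,
$$\Gamma_n=v_0-\theta\,\Omega_n(B)+O(\theta^{24/23}).\tag{8}$$

*Step 2: the finite instance.* Partition $\mathbb R^k$ into $\ell$ cells of equal Gaussian measure, labelled by the cyclic group $\mathbb Z_\ell$. Let $q(x)$ be the label of $x$, and $z(a)$ the Gaussian centroid of cell $a$. Choose the partition so that
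$$\mathbb E|G-z(q(G))|^2\le\theta^4k\quad\text{for }G\sim\gamma_k.$$
Such a partition can be found by searching over products of quantile intervals, since their errors are computable and tend to zero.

Each of the four marginals is uniform on $\mathbb Z_\ell^2$. At the point $((a_1,b_1),\dots,(a_4,b_4))$, the cost is $(f-\theta g)(x,y)$ in dimension $k$, where
$$x=\big(z(a_1),z(a_2),z(b_2-b_1)\big),\qquad y=\big(z(a_3),z(a_4),z(b_4-b_3)\big).$$
Then $C^{\oplus n}$ is given by the same formula in dimension $d$, with $z$ applied to each of the $n$ labels. We extend $q$ in the same way.

*Step 3: upper bound.* Start from the best pair (2). Draw $b_1,b_3$ uniformly from $\mathbb Z_\ell^n$, independently of each other and of $(X,Y)$. Set
$$(a_1,a_2,a_3,a_4)=(q(X_1),q(X_2),q(Y_1),q(Y_2)),$$
$$b_2=b_1+q(X_3),\qquad b_4=b_3+q(Y_3).$$
Each $(a_i,b_i)$ is uniform. The two groups are functions of $(X,b_1)$ and $(Y,b_3)$, so their mutual information is at most $I(X;Y)$. Quantization moves each of the six vectors by at most $\theta^2\sqrt d$ in $L^2$. Hence
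$$\mathrm{DC}_n/d\le v_0-\theta\,\Omega_n(B)+O(\theta^2).$$

*Step 4: lower bound.* Take any coupling of the four uniform marginals. Given its value, draw $X_1,X_2,Y_1,Y_2$ independently from $\gamma_d$ conditioned on the cells $a_1,a_2,a_3,a_4$, respectively. Put $X_3=z(b_2-b_1)$ and $Y_3=z(b_4-b_3)$.

This pair is admissible, and $I(X;Y)$ is at most the mutual information of the discrete groups. Because $z$ gives centroids, every bilinear term of $f-\theta g$ in two distinct vectors keeps its expectation. Each of the four squared norms grows in expectation by at most $\theta^4d$. Hence $\Gamma_n\le\mathrm{DC}_n/d+2\theta^4$.

Combine these bounds with (8) and take the infimum over $n$. Finally, round the entries of $C$ to rationals within $\theta^2$. This changes $\mathrm{DC}_\infty$ by at most $\theta^2$. $\square$

### Proof of Proposition 4.3

For computable real coefficients $b$, define
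$$p_b(R)=\sum_{i=1}^mb_i\,\tau(R_i)+\sum_{i<j}b_{ij}\,\tau(R_iR_j),\qquad\omega(b)=\sup_n\max_{R_1,\dots,R_m\in\mathbb O(n)}p_b(R).$$
The function $p_b$ is affine in each $R_i$, and the contractions form the convex hull of $\mathbb O(n)$. Thus $p_b\le\omega(b)$ on contractions as well.

**Lemma A.1.** *From a Turing machine one can compute $b$ and $b_0$ such that $b_0+\omega(b)\ge1$ if the machine halts, and $b_0+\omega(b)\le0.7$ otherwise.*

*Proof.* Take the game of Theorem 2.1, and regard the question sets of the two players as disjoint. For each question-answer pair $v=(x,a)$, introduce a variable $R_v$. At first, let it be symmetric and orthogonal, so that $A_v=(\mathrm{Id}+R_v)/2$ is a projection. Put
$$T_x=\sum_aA_{xa},\qquad u^2=\sum_x\|T_x-\mathrm{Id}\|^2,\qquad\Phi=\mathrm{win}-\lambda u^2.$$
Using $R_v^2=\mathrm{Id}$, write $\Phi$ as a constant plus a polynomial of the form $p_b$. If the machine halts, then $\sup\Phi\ge1$.

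Suppose it does not halt. Let $S_x=\max(T_x,\mathrm{Id})^{-1/2}$, defined by functional calculus. Replace $A_{xa}$ by $S_xA_{xa}S_x$, and add $(\mathrm{Id}-T_x)_+$ to one answer for each $x$. This produces measurement families and moves each matrix by at most $3\|T_x-\mathrm{Id}\|$. Hence $\Phi\le\frac12+c_1u-\lambda u^2$, with $c_1$ computable from the game. Choose $\lambda$ so that $c_1^2/(4\lambda)\le0.1$. Then $\Phi\le0.6$.

To remove the symmetry requirement, keep this polynomial and add orthogonal variables $R_v',R_v''$. Subtract $\lambda'\sum_v\pi_v$, where
$$\pi_v=3-\tau(R_vR_v')-\tau(R_v'R_v'')-\tau(R_v''R_v).$$
The penalty vanishes when $R_v=R_v'=R_v''$ is symmetric, so the halting case is preserved. The identity $2-2\tau(RR')=\|R^\top-R'\|^2$ and the triangle inequality give $\|R_v-R_v^\top\|^2\le6\pi_v$.

The matrix $\operatorname{sign}(R_v+R_v^\top)$, with $\operatorname{sign}0=1$, is symmetric and orthogonal. It lies within $\|R_v-R_v^\top\|$ of $R_v$, because an eigenvalue $e^{i\phi}$ is within $2|\sin\phi|$ of the nearer of $\pm1$. In the non-halting case, the new objective is therefore at most
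$$0.6+c_2\Big(\sum_v\pi_v\Big)^{1/2}-\lambda'\sum_v\pi_v,$$
with $c_2$ computable. Choose $\lambda'$ so that $c_2^2/(4\lambda')\le0.1$. $\square$

**Lemma A.2.** *From $b$ and a rational $\eta>0$, one can compute $B$ and $\beta_0$ such that $|\Omega(B)+\beta_0-\omega(b)|\le\eta$.*

*Proof.* Implied constants are computable from $b$ and do not depend on $n$. The parameter $\kappa>0$ is taken below a threshold computable from $b$.

*Step 1: block encoding.* Let $k=2m$, and view $k\times k$ matrices as $m\times m$ arrays of $2\times2$ blocks. On $\mathbb R^{kn}$, the blocks have size $2n$. Put $\Theta=\begin{pmatrix}0&0\\1&0\end{pmatrix}$. Define symmetric matrices $F,F'$ with zero diagonal blocks, and a block-diagonal matrix $L_0$, by
$$F_{ij}=\Theta,\quad F'_{ji}=\tfrac k4b_{ij}\Theta\quad(i<j),\qquad(L_0)_{ii}=kb_i\Theta.$$
Let $K$ be an antisymmetric block-diagonal matrix on $\mathbb R^{kn}$, and let $R_i$ be the upper right $n\times n$ corner of its block $K_i$. Then $\operatorname{tr}(\Theta K_i)=\operatorname{tr}R_i$ and $\operatorname{tr}(K_i\Theta K_j\Theta)=\operatorname{tr}(R_iR_j)$. The terms $(i,j)$ and $(j,i)$ of $\operatorname{tr}(KFKF')$ are equal by transposition. Hence
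$$2\tau(KFKF')+\tau(L_0K)=p_b(R).\tag{9}$$

*Step 2: the objective.* Let $\Lambda=\operatorname{diag}(1,\dots,m)\otimes\mathrm{Id}_2$ and $S=(\mathrm{Id}+\Lambda^2)^{-1/2}$. Choose a $k\times k$ matrix $E$ with zero diagonal blocks such that
$$\operatorname{sym}(E\Lambda)=SFS,\qquad\operatorname{sym}(\Lambda E)=SF'S.\tag{10}$$
For each pair of entries $E_{pq},E_{qp}$ outside the diagonal blocks, this is a $2\times2$ linear system. It is invertible because $\Lambda_{pp}^2\ne\Lambda_{qq}^2$.

Set $L=\Lambda^2E-E\Lambda^2$. For $U,V\in\mathbb O(kn)$, let $Z=S(\Lambda+U)$ and
$$\Psi(U,V)=-\kappa^{-2}\|Z-V\|^2+\kappa^{-1}\tau(LU)+\tau(L_0U)-\|F\|^2-\|F'\|^2.$$
We have
$$\|Z-V\|^2=2+2\tau(S^2\Lambda U)-2\tau(S\Lambda V)-2\tau(SUV^\top).$$
Thus $\sup_n\max\Psi=\Omega(B)+\beta_0$ for explicit $B$ and $\beta_0$. It suffices to show that this supremum is $\omega(b)+O(\kappa)$.

Put $D=U\Lambda+\Lambda U^\top$. Direct multiplication gives
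$$ZZ^\top-\mathrm{Id}=SDS,\qquad U\Lambda^2-\Lambda^2U=(U\Lambda D-DU\Lambda)U.\tag{11}$$
Since $\tau(LU)=\tau(E(U\Lambda^2-\Lambda^2U))$ and $D$ is symmetric, it follows that
$$\tau(LU)=\tau\big((ZZ^\top-\mathrm{Id})\,G(U)\big),\tag{12}$$
where
$$G(U)=S^{-1}\operatorname{sym}(UEU\Lambda-U\Lambda UE)\,S^{-1},\qquad\|G(U)\|_{\rm op}=O(1).$$

*Step 3: upper bound.* Let $(U,V)$ maximize $\Psi$, and write $\Delta=Z-V$ and $\|\Delta\|=\kappa r$. Substituting $ZZ^\top-\mathrm{Id}=V\Delta^\top+\Delta V^\top+\Delta\Delta^\top$ in (12) gives
$$\Psi\le-(1-O(\kappa))r^2+2r\|G(U)\|+\tau(L_0U)-\|F\|^2-\|F'\|^2.\tag{13}$$
The maximum is at least $-O(1)$: any antisymmetric block-diagonal orthogonal $U$ has $D=0$, and then one may take $V=Z$. So (13) forces $r=O(1)$. As $\|\Delta\|_{\rm op}\le3$, we obtain $\|D\|=O(\kappa)$.

By the second identity in (11), the off-diagonal blocks of $U$ have total norm $O(\kappa)$. The diagonal blocks of $D$ are $i(U_{ii}+U_{ii}^\top)$, for $i=1,\dots,m$. Hence the antisymmetric block-diagonal contraction $K$ with blocks $K_i=(U_{ii}-U_{ii}^\top)/2$ satisfies
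$$\|U-K\|=O(\kappa),\qquad\|K^2+\mathrm{Id}\|=O(\kappa).$$
It commutes with $\Lambda$ and $S$, so (10) gives $\|G(U)-KFK-F'\|=O(\kappa)$. Thus
$$\|G(U)\|^2=\|F\|^2+\|F'\|^2+2\tau(KFKF')+O(\kappa).$$
Using $-r^2+2r\|G(U)\|\le\|G(U)\|^2$ in (13), and then (9), we conclude that
$$\Psi\le p_b(R)+O(\kappa)\le\omega(b)+O(\kappa).$$

*Step 4: lower bound.* Given orthogonal $R_1,\dots,R_m$, take
$$K_i=\begin{pmatrix}0&R_i\\-R_i^\top&0\end{pmatrix}.$$
Then $K^2=-\mathrm{Id}$, and $G_0:=G(K)=KFK+F'$ is symmetric with zero diagonal blocks. Let $H_0$ be the matrix with zero diagonal blocks solving
$$\Lambda^2H_0-H_0\Lambda^2=2S^{-1}G_0S^{-1}.$$
It is antisymmetric, and so is $H=H_0K\Lambda-K\Lambda H_0$. Both have operator norm $O(1)$.

Take $U=e^{\kappa H}K$. Since $(K\Lambda)^2=-\Lambda^2$, we have, in operator norm,
$$D=\kappa(HK\Lambda+K\Lambda H)+O(\kappa^2)=\kappa(\Lambda^2H_0-H_0\Lambda^2)+O(\kappa^2).$$
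Thus $ZZ^\top=\mathrm{Id}+2\kappa G_0+O(\kappa^2)$. For the orthogonal matrix $V=(ZZ^\top)^{-1/2}Z$, this gives $\|Z-V\|^2=\kappa^2\|G_0\|^2+O(\kappa^3)$. By (12), $\tau(LU)=2\kappa\|G_0\|^2+O(\kappa^2)$. Therefore, by (9),
$$\Psi(U,V)=\|G_0\|^2+\tau(L_0K)-\|F\|^2-\|F'\|^2+O(\kappa)=p_b(R)+O(\kappa).$$
Taking the supremum over $R$ and choosing $\kappa$ small proves the lemma. $\square$

The two lemmas, with $\eta=0.05$, give a triple $B$ and two computable thresholds, $0.2$ apart, which separate the values of $\Omega(B)$ in the halting and non-halting cases. The function $\Omega$ is positively homogeneous and $1$-Lipschitz in each $B_i$ for $\|\cdot\|$. Multiplying $B$ by $10$ and rounding to rationals proves Proposition 4.3. $\square$

### Proof of Theorem 3.3

Consider first the COOT partition and $\varepsilon=1$. Take $B$ and $\beta$ from Proposition 4.3, and apply Proposition 4.2 with $c_B\theta^{1/23}\le1/4$. Then
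$$\mathrm{DC}_\infty/k\le v_0-\theta\beta-\tfrac34\theta\quad\text{if the machine halts},$$
$$\mathrm{DC}_\infty/k\ge v_0-\theta\beta-\tfrac14\theta\quad\text{otherwise}.$$
For general $\varepsilon$, multiply the cost by $\varepsilon$, which multiplies the value by $\varepsilon$.

Replacing the instance by its $p$-fold product multiplies $\mathrm{DC}_\infty$ by $p$. Choose $p$ so that the gap is at least $2$, and add a rational constant to make the cost nonnegative. Both thresholds are computable, so a suitable rational $r$ can be found.

For a general partition, place the four marginals in two tuples of length at least two, and let every other marginal be a one-point law. This leaves every $\mathrm{DC}_n$ unchanged. The same padding extends Proposition 3.2 to these partitions. $\square$

### Proof of Corollary 3.4

By Theorem 3.3, an approximation within $1/3$ would decide the halting problem. Each $\mathrm{DC}_n$ is computable to any precision, being the minimum over a rational polytope of a computable function with an explicit modulus of continuity. If a computable bound $n_0$ as in the statement existed, computing $\min_{n\le n_0}\mathrm{DC}_n/n$ within $1/12$ would give such an approximation. $\square$
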